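\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\indep}{\perp\!\!\!\perp}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\Hl}{\mathcal{H}_0(\lambda)}
\newcommand{\one}{\mathbf{1}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Leb}{\mathrm{Leb}}
\newcommand{\Unif}{\mathrm{Unif}}

\title{Monitoring under Arbitrary Order Dependence\\ via History-Weighted Conformal Martingales}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

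\begin{abstract}
A deployed learning system often shapes its own data, so that what it sees next depends on the order of what it has already seen. Weighted-conformal test martingales can monitor non-exchangeable streams, but the theorem behind them \citep{watch} assumes \emph{bag sufficiency}, which forbids such dependence, and its weights are sums over all permutations. We remove the assumption. We construct weighted-conformal $p$-values that are exactly IID uniform for any joint distribution and any nonconformity score, including scores that depend on the order of the past. The construction uses only the relative likelihoods of reorderings of the data, and under bag sufficiency it returns the original $p$-values. A variant that groups the data into $d$ bins is also exact for every distribution, and processes $T$ observations with at most $d(1+T/d)^d$ likelihood evaluations. We bound the change in the weights by an exact information identity and prove power guarantees under order dependence. For covariate shift with known density ratios, we also give an exact monitor with a calibration pool of fixed size.
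\end{abstract}

\section{Introduction}

A monitor for a deployed AI system should raise an alarm when the world changes, and stay silent about changes that the system causes by design. The second requirement is hard to meet for systems that learn after deployment, since their data are neither identically distributed nor independent.

For example, consider a tool that recommends treatments. The input $X_t$ consists of a patient's record and the chosen treatment, and $Y_t$ is the outcome. The hospital knows the recommendation policy. It knows neither the distribution of records nor the law of $Y\mid X$, and it wants to test that both stay fixed. If the policy is trained by stochastic gradient descent, or favors recent outcomes, then reordering the past patients changes the distribution of the next observation.

Conformal test martingales (CTMs) test exchangeability by betting on $p$-values that are IID uniform under the null \citep{vovk2003testing,vovk2021}. \citet{watch} introduced weighted CTMs (WCTMs) for other nulls. Their main theorem gives IID uniform $p$-values when the next observation depends on the past only through its unordered bag of values, and a counterexample in version 5 of their paper shows that their weights can fail otherwise. The example above is therefore not covered.

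We show that this obstacle disappears once the weights may depend on the monitor's earlier outputs. The key fact is that those outputs, together with any hypothetical bag, single out \emph{exactly one} ordering of that bag. A sum over orderings then collapses to a recursion over bags. Our contributions are as follows.
\begin{itemize}
\item Our main result, Theorem~\ref{thm:main}, gives exactly IID uniform weighted-conformal $p$-values with no restriction on serial dependence. It contains Theorem~3.3 of \citet{watch} as a special case, characterizes the weights uniquely, and includes a polynomial-time version on any observation space.
\item We show that the $p$-values remain informative. The change in the weights is controlled by the amount of order dependence (Theorem~\ref{thm:info}). On a finite alphabet, averaged over alternatives whose mixture is a null law, betting comes within $O(\log T)$ of the best possible expected log-wealth (Theorem~\ref{thm:power}).
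\item For covariate shift, one random replacement per step makes the $p$-values used in practice by \citet{watch} exactly IID (Proposition~\ref{prop:pool}).
\end{itemize}

\section{Background}

\textbf{Notation:} Observations $Z_t=(X_t,Y_t)$ lie in a standard Borel space $\cZ$, on which we fix a Borel total order $\prec$. Calibration data, if any, form the start of the stream. A \emph{word} is a finite sequence in $\cZ$, and $ya$ is the word $y$ followed by the point $a$. For a law $\PP$ of the stream, $\PP_t$ is the law of $Z_{1:t}$. A \emph{score} is a measurable real function $v(ya)$ that measures how strange $a$ is after the history $y$. It is \emph{order-free} if it depends on $y$ only through its bag (multiset), as in split and full conformal prediction. The monitor's random numbers are independent of the stream. We write $I$ for mutual information and $\Leb$ for Lebesgue measure.

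\subsection{Weighted-Conformal $p$-Values}

Let $W$ be a probability vector on a finite set of candidates for $Z_t$, and let candidate $a$ have score $v_a$. With $U_t\sim\Unif[0,1]$, the weighted-conformal $p$-value is
\begin{equation}\label{eq:p}
P_t=\sum_a W(a)\big[\one\{v_a>v_{Z_t}\}+U_t\,\one\{v_a=v_{Z_t}\}\big].
\end{equation}
Let $B_t$ be the bag of $Z_{1:t}$. The \emph{oracle weights} are $w^o_t(a)=\PP\{Z_t=a\mid B_t\}$, and they make $P_t$ uniform given $B_t$. For a joint density $f$, they are computed by summing the ratios $f(z_\sigma)/f(z)$ over permutations $\sigma$ \citep{tibshirani2019,prinster2024}.

\subsection{Bag Sufficiency Underlies WCTM Validity}

Betting requires the $p$-values to be independent as well as uniform. A law is \emph{bag-sufficient} if $Z_t\indep Z_{1:t-1}\mid B_{t-1}$ for all $t$. Theorem~3.3 of \citet{watch} states that under a bag-sufficient law, the oracle-weighted $p$-values are IID uniform. Their Proposition~B.3, which we revisit in Section~\ref{sec:example}, gives a law that is not bag-sufficient and for which this conclusion is false.

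\section{Theory and Methods: History-Weighted Conformal $p$-Values and Test Martingales}

\subsection{History-Weighted Conformal $p$-Values}\label{sec:def}

\textbf{The Null Hypothesis.} Let $\lambda(a\mid y)\in[0,\infty)$ be a known measurable function of a point $a$ and a word $y$. Put $\ell(z)=\prod_{j=1}^t\lambda(z_j\mid z_{1:j-1})$ for $z\in\cZ^t$.

\begin{definition}\label{def:null}
A law $\PP$ belongs to $\Hl$ if, for every $t$, we have $\PP_t(dz)=\ell(z)\,\nu_t(dz)$ for some permutation-invariant $\sigma$-finite measure $\nu_t$ on $\cZ^t$. The monitor is not given $\nu_t$.
\end{definition}

This says that the ratios $f(z_\sigma)/f(z)$ are known. It does not restrict dependence: every law lies in some $\Hl$, and so does every null hypothesis covered by the theorem of \citet{watch} (Appendix~\ref{app:null}). The choice $\lambda\equiv1$ gives exchangeability. In the treatment example, $\lambda$ is the probability that the policy gives to the chosen treatment, and the two unknown distributions are absorbed in $\nu_t$.

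\medskip\noindent\textbf{Two Summaries.} Let $S(z)$ be either of the following summaries of a word $z$, and write $S_t=S(Z_{1:t})$.
\begin{itemize}
\item The \emph{bag} of $z$.
\item The \emph{stacks} of $z$. Fix a measurable partition of $\cZ$ into $d$ bins, for instance by the size of a pretrained model's residual. Record, for each bin, the subsequence of $z$ that lies in it. Only the interleaving of these $d$ subsequences is forgotten.
\end{itemize}
The two coincide when $\cZ$ is finite and the bins are singletons. A point $a$ is a \emph{candidate} for a summary $s$ if $s=S(ya)$ for some $y$. We then write $s-a=S(y)$, which does not depend on the choice of $y$. The candidates are the distinct elements of the bag, or the last elements of the nonempty stacks.

\medskip\noindent\textbf{Tiles.} Given weights $W$ and scores $(v_a)$, assign to each candidate $a$ the rectangle
\[
R(a)=\Big[W\{b:v_b>v_a\},\ W\{b:v_b\ge v_a\}\Big)\times
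\left[\frac{W\{b\prec a:v_b=v_a\}}{W\{b:v_b=v_a\}},\ \frac{W\{b\preceq a:v_b=v_a\}}{W\{b:v_b=v_a\}}\right),
\]
with $R(a)=\emptyset$ if $W(a)=0$. These \emph{tiles} partition $[0,1)^2$, and $R(a)$ has area $W(a)$. The first coordinate of a uniform point in $R(Z_t)$ is the $p$-value \eqref{eq:p}. The second coordinate serves only to tell tied candidates apart.

\medskip\noindent\textbf{The Recursion.} Fix a sequence $c=(c_1,c_2,\dots)$ in $[0,1)^2$. For each summary $s$ we define a number $G_c(s)$ and a word $D_c(s)$ with summary $s$, its \emph{decoding}. The empty summary has $G_c=1$ and decodes to the empty word. For a summary $s$ of $t\ge1$ points, let $y_a=D_c(s-a)$ for each candidate $a$, and set
\begin{equation}\label{eq:rec}
G_c(s)=\sum_a G_c(s-a)\,\lambda(a\mid y_a),\qquad
W_c(a\mid s)=\frac{G_c(s-a)\,\lambda(a\mid y_a)}{G_c(s)}.
\end{equation}
If $G_c(s)=0$, take uniform weights. Let $R_c(a\mid s)$ be the tiles for these weights and the scores $v_a=v(y_aa)$. Finally, set
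\begin{equation}\label{eq:dec}
D_c(s)=y_aa\quad\text{for the unique candidate $a$ with }c_t\in R_c(a\mid s).
\end{equation}
Thus $D_c(s)$ depends on $c_{1:t}$, whereas $G_c(s)$, the weights and the tiles depend only on $c_{1:t-1}$.

\begin{definition}[History-weighted $p$-values]
At time $t$, having produced the \emph{codes} $C_1,\dots,C_{t-1}$, the monitor computes $W_t=W_C(\cdot\mid S_t)$. It draws $C_t$ uniformly from $R_C(Z_t\mid S_t)$, or from $[0,1)^2$ if that tile is empty. It reports the first coordinate $P_t$ of $C_t$.
\end{definition}

\subsection{Independent and Exact $p$-Values for Any Null Distribution}

\textbf{A Decoding Identity.} Suppose the monitor is fed the word $z\in\cZ^t$, and let $s_j=S(z_{1:j})$. Its codes have the Lebesgue density
\[
k(c\mid z)=\prod_{j=1}^t\frac{\one\{c_j\in R_c(z_j\mid s_j)\}}{W_c(z_j\mid s_j)},
\]
where a factor with zero denominator is read as $1$.

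\begin{lemma}\label{lem:decode}
For every word $z$ and every $c$,
\begin{equation}\label{eq:key}
\ell(z)\,k(c\mid z)=G_c(S(z))\,\one\{D_c(S(z))=z\}.
\end{equation}
\end{lemma}

\begin{theorem}[Independence and exact validity without bag sufficiency]\label{thm:main}
Let $\PP\in\Hl$. For either summary and any score, the following hold.
\begin{enumerate}
\item[(a)] \emph{Validity.} Each $C_t$ is uniform on $[0,1)^2$ and independent of $(S_t,C_{1:t-1})$. In particular, for all $T$ and all $\alpha_1,\dots,\alpha_T\in[0,1]$,
\[
\PP\{P_1\le\alpha_1,\dots,P_T\le\alpha_T\}=\alpha_1\cdots\alpha_T .
\]
\item[(b)] \emph{Meaning of the weights.} Almost surely, $W_t(a)=\PP\{Z_t=a\mid S_t,C_{1:t-1}\}$ and $Z_{1:t}=D_C(S_t)$.
\item[(c)] \emph{Computation.} With $d$ stacks, the first $T$ $p$-values take at most $d(1+T/d)^d$ evaluations of each of $\lambda$ and $v$ in total, and $O(d^2(1+T/d)^d)$ arithmetic operations. With the bag, they take at most $T2^{T-1}$ evaluations of each.
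\end{enumerate}
If the score is order-free, then also:
\begin{enumerate}
\item[(d)] \emph{Agreement with oracle weights.} If $S$ is the bag and $\PP$ is bag-sufficient, then $W_t=w^o_t$ almost surely, so $P_t$ is the $p$-value of \citet{watch}.
\item[(e)] \emph{Uniqueness.} Suppose another monitor chooses weights $W'_t$ as a function of $S_t$ and its earlier codes, with $W'_t(Z_t)>0$ almost surely, and draws its code uniformly from the tile of $Z_t$. If its codes satisfy (a), then it almost surely uses the weights \eqref{eq:rec}.
\end{enumerate}
\end{theorem}

\begin{remark}[Relation to the counterexample]
There is no conflict with Proposition~B.3 of \citet{watch}, which concerns the weights $w^o_t$. Our $p$-values keep the form \eqref{eq:p} and remain uniform given the bag, but they use different weights when order matters.
\end{remark}

\begin{remark}[The corrected weights are cheaper]
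For binary data, (c) gives $O(T^2)$ evaluations for every $\lambda$. By contrast, a deterministic algorithm with black-box access to $\lambda$ needs at least $\binom{t-1}{m-1}$ evaluations to find $w^o_t$ at a bag with $0<m<t$ ones. Indeed, answer $1/2$ to every query. If $\lambda(\cdot\mid y)$ is never queried for some word $y$ of length $t-1$ with $m-1$ ones, then changing it there changes $w^o_t$.
\end{remark}

\noindent\textbf{Proof Sketch:} The full argument is in Appendix~\ref{app:main}. Given $S_t=s$, each ordering $z$ has probability proportional to $\ell(z)$. By Lemma~\ref{lem:decode}, the ordering and the codes then have joint density proportional to $G_c(s)\one\{D_c(s)=z\}$. Summing over $z$ leaves $G_c(s)$, which does not involve $c_t$. So the newest code is uniform given the summary and the earlier codes. The recursion is cheap because it visits each sub-summary once, and $d$ stacks have at most $(1+T/d)^d$ sub-summaries.

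\subsection{History-Weighted Test Martingales for Continual Monitoring}

The guarantees of WCTMs now extend to all of $\Hl$. Let each betting function $h_t$ be a probability density on $[0,1]$, chosen from the earlier codes.

\begin{proposition}[False-alarm and run-length control]\label{prop:alarm}
Let $M_t=\prod_{j\le t}h_j(P_j)$, let $N_t=(N_{t-1}+1)h_t(P_t)$ with $N_0=0$ be the Shiryaev--Roberts statistic, and let $\tau=\inf\{t:N_t\ge x\}$ for a threshold $x>0$. Under $\Hl$,
\[
\PP\{\exists\,t:M_t\ge x\}\le 1/x\qquad\text{and}\qquad\EE[\tau]\ge x .
\]
\end{proposition}

Likewise, the online prediction sets obtained by keeping the labels whose $p$-value exceeds $\alpha$ make errors that are IID Bernoulli$(\alpha)$.

\subsection{Informativeness of the $p$-Values}

Pure noise is also IID uniform, so validity alone is not enough.

\medskip\noindent\textbf{How Far the Weights Move.} Call a law \emph{$S$-sufficient} if $Z_t\indep Z_{1:t-1}\mid S_{t-1}$ for all $t$. For either summary, write $w^o_t(a)=\PP\{Z_t=a\mid S_t\}$.

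\begin{theorem}[Size of the correction]\label{thm:info}
For every $\PP\in\Hl$,
\begin{equation}\label{eq:identity}
\sum_{t=1}^T\EE\,\KL(W_t\,\|\,w^o_t)+I(S_T;C_{1:T})=\sum_{t=1}^T I(Z_t;Z_{1:t-1}\mid S_{t-1}).
\end{equation}
Moreover, for any $S$-sufficient law $\bar\PP$ with weights $\rho_t(a\mid s)=\bar\PP\{Z_t=a\mid S_t=s\}$,
\begin{equation}\label{eq:ref}
\sum_{t=1}^T\EE\,\KL\big(W_t\,\|\,\rho_t(\cdot\mid S_t)\big)\le\KL(\PP_T\,\|\,\bar\PP_T).
\end{equation}
\end{theorem}

For the bag, the right side of \eqref{eq:identity} vanishes for all $T$ exactly when $\PP$ is bag-sufficient. For an order-free score, let $P^\rho_t$ be the $p$-value \eqref{eq:p} with weights $\rho_t$ and the same $U_t$. Then $|P_t-P_t^\rho|$ is at most the total variation distance between the weights, so Pinsker's inequality gives
\[
\sum_{t=1}^T\EE(P_t-P^\rho_t)^2\le\tfrac12\KL(\PP_T\,\|\,\bar\PP_T).
\]

\noindent\textbf{Power under Strong Order Dependence.} The next result does not require $\PP$ to be close to a bag-sufficient law. Our running alternative is a concept drift driven by an observed side signal, such as which of two laboratories handled each patient.

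Let $K(\cdot\mid y)$ be the law under $\PP$ of the next point after the history $y$. Let $\phi:\cZ\to[-1,1]$ satisfy $\int\phi\,dK(\cdot\mid y)=0$ for all $y$; in the treatment example, $\EE[\phi\mid X]=0$ suffices. For a sign sequence $\theta$, define $\QQ^\theta$ by
\begin{equation}\label{eq:drift}
\QQ^\theta\{Z_t\in da\mid Z_{1:t-1}=y\}=(1+\theta_t\phi(a))\,K(da\mid y).
\end{equation}
The mixture of these laws over independent fair signs is $\PP$.

\begin{theorem}[Power]\label{thm:power}
Let $\PP\in\Hl$.
\begin{enumerate}
\item[(a)] Let $|\cZ|=d$ and let $S$ be the bag. Let $(\QQ^\theta)$ be any measurable family of laws with $\QQ^\theta_t\ll\PP_t$ for all $t$, let $\Pi$ be a prior on $\theta$, and let $\QQ^\Pi$ be the mixture. Summing over the bags $s$ of size $t$ with $G_C(s)>0$, set
\[
M^\theta_t=\sum_s G_C(s)\,\frac{\QQ^\theta_t(D_C(s))}{\ell(D_C(s))}.
\]
This is a test martingale in the filtration of the codes under all of $\Hl$, and
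\[
\int\EE_{\QQ^\theta}\log M^\theta_T\,d\Pi\ \ge\ \int\KL(\QQ^\theta_T\|\PP_T)\,d\Pi-\KL(\QQ^\Pi_T\|\PP_T)-(d-1)\log(T+1).
\]
\item[(b)] Let $\cZ$ be arbitrary, let $\QQ^\theta$ be given by \eqref{eq:drift}, and let $\Pi$ be the law of independent fair signs. Suppose $K(\cdot\mid y)\ge\beta F$ for all $y$, where $\beta>0$ and $F$ is a probability measure with $\int\phi\,dF=0$. Use the score $v(ya)=\phi(a)$, and either the bag or the two stacks with bins $\{\phi>0\}$ and $\{\phi\le0\}$. Put $\gamma=\frac{\beta^2}4\int|\phi|\,dF$. Then the test martingale $M^\theta_T=\prod_{t=2}^T\big(1+\frac32\gamma\theta_t(1-2P_t)\big)$ satisfies
\[
\int\EE_{\QQ^\theta}\log M^\theta_T\,d\Pi\ \ge\ \tfrac34\gamma^2(T-1).
\]
\end{enumerate}
\end{theorem}

By Jensen's inequality, no nonnegative statistic of $Z_{1:T}$ with $\PP$-mean at most one has $\QQ^\theta$-expected logarithm above $\KL(\QQ^\theta_T\|\PP_T)$. So when $\QQ^\Pi=\PP$, as in \eqref{eq:drift}, part (a) comes within $(d-1)\log(T+1)$ of the best bettor who \emph{knows} $\PP$. Part (b) shows that the quadratic-time monitor gathers evidence at a linear rate on continuous data too.

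\subsection{Practical Testing Objective: Covariate Shift with a Pool of Fixed Size}

In practice, \citet{watch} freeze the calibration set and weight it by a density ratio. Their Appendix~C explains that the resulting $p$-values may be dependent. Their guarantee for this version needs either a fresh calibration set at each step or an empirical score distribution equal to the true one. A separate short argument removes both requirements.

Let $Z_1,\dots,Z_n$ be IID from an unknown $F$. Independently, let each test point $Z_{n+t}$ have law proportional to $w_t\,dF$, where $w_t\ge0$ is a known deterministic function and $0<\int w_t\,dF<\infty$. Fix a pretrained score, and start a \emph{pool} with $Z_{1:n}$. At step $t$:
\begin{enumerate}
\item Add $Z_{n+t}$ to the pool, and weight the $n+1$ points in proportion to $w_t$.
\item Report the $p$-value \eqref{eq:p} of $Z_{n+t}$.
\item Discard one of the $n+1$ points, drawn at random from the same weights.
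\end{enumerate}

\begin{proposition}\label{prop:pool}
For every $n\ge1$ and every $F$, these $p$-values are IID uniform.
\end{proposition}

Each step takes $O(n)$ operations. The frozen version differs only in step 3, where it always discards the test point.

\section{A Worked Example}\label{sec:example}

In Proposition~B.3 of \citet{watch}, $Z_1$ and $Z_2$ are independent fair bits. If they differ then $Z_3=Z_2$, and otherwise $Z_3$ is a fresh fair bit. The score of a bit is its value.

\medskip\noindent\textbf{Oracle Weights Can Make a False Alarm Certain.} With oracle weights, that paper finds $\EE[P_3\mid P_2<\frac12]=\frac5{12}$. Repeat the example in independent blocks, and tag each point with its block number. The triples of oracle $p$-values are then IID. In each block, bet $1+\frac16(\frac12-P_3)$ if $P_2<\frac12$, and abstain otherwise. Since $\log(1+x)\ge x-x^2$ for $|x|\le\frac12$, each bet placed has expected logarithm at least $\frac1{72}-\frac1{144}>0$. The wealth thus tends to infinity almost surely under the null.

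\medskip\noindent\textbf{History Weights Repair the Example.} Suppose $P_2<\frac12$; the other case is symmetric. The bag $\{0,1\}$ then decodes to $01$ and has $G=\frac12$, while $\{0,0\}$ and $\{1,1\}$ have $G=\frac14$. At time 3, \eqref{eq:rec} gives the candidates $1$ and $0$ the masses $\frac18$ and $0$ in the bag $\{0,0,1\}$. It gives them $\frac12$ and $\frac18$ in the bag $\{0,1,1\}$. Hence:
\begin{center}
\begin{tabular}{ccc}
\toprule
$Z_{1:3}$ & probability given $P_2<\frac12$ & law of $P_3$\\
\midrule
$000$, $001$ or $111$ & $3/8$ & $\Unif[0,1]$\\
$011$ & $1/2$ & $\Unif[0,4/5]$\\
$110$ & $1/8$ & $\Unif[4/5,1]$\\
\bottomrule
\end{tabular}
\end{center}
The conditional density of $P_3$ is $\frac38+\frac58=1$ throughout $[0,1]$.

\section{Summary and Future Directions}

Bag sufficiency is not needed for exact weighted-conformal monitoring. Weights that condition on the monitor's earlier outputs give IID uniform $p$-values under any serial dependence, and with a fixed number of bins they can be computed in polynomial time.

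Three limitations remain. First, $\lambda$ must be known and must be evaluated on histories that did not occur; estimated density ratios are not covered. Second, the cost is exponential in the number of bins. Third, Theorem~\ref{thm:power} averages over alternatives, and does not bound the delay in detecting a given changepoint under strong order dependence. An empirical evaluation is also left to future work.

\appendix

\section{Related Works}

\textbf{Independence of online conformal $p$-values:} \citet{vovk2002} proved independence in the classical setting by reversing time. The argument extends to online compression models \citep{vovk2003}, to sequential group actions \citep{lardy}, and to bag-sufficient laws \citep{watch}, which is the result closest to ours. In all of these settings the summary screens off the past from the next observation, a property closely related to the transitivity of \citet{bahadur}. Theorem~\ref{thm:main} does not need this property.

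\medskip\noindent\textbf{Weighted conformal prediction under dependence:} Building on \citet{tibshirani2019}, the works of \citet{fannjiang}, \citet{nair}, \citet{prinster2024} and \citet{barber2025} treat feedback and general joint laws. The observation that only permutation likelihood ratios matter, which underlies Definition~\ref{def:null}, comes from this literature. Its guarantees concern one test or prediction at a time.

\medskip\noindent\textbf{Recent conformal test martingales:} \citet{shaer} and \citet{liu} handle a fixed reference set through confidence bands, and \citet{bhatt} study optimal detection delay. \citet{kuang} correct for a fixed reference set by conditioning on earlier ranks, which is close in spirit to our conditioning on earlier codes. These works address IID or exchangeable nulls. \citet{han} show how exchangeability can fail for adaptive systems that monitor themselves.

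\medskip\noindent\textbf{Ideas that we borrow:} Successive conditional probability integral transforms yield independent uniforms \citep{rosenblatt}, and conditioning on a sufficient statistic extends this to composite nulls \citep{oreilly}. Given the description of the weights in Theorem~\ref{thm:main}(b), part (a) is an instance of that principle. Our main new step is Lemma~\ref{lem:decode}, which makes these self-referential conditional probabilities explicit and yields the bounds on computation and power. Reading a symbol off a subinterval is the idea of arithmetic coding \citep{witten}. Recursions over counts are classical in exact tests whose allocation rule depends only on counts \citep{mehta}. The bet in Theorem~\ref{thm:power}(a) is the Bayes--Kelly bet \citep{vovk2022}. A weighted random swap with the test point appears, for a different purpose, in \citet{barber2023}.

\section{Proof of Theorems}

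\subsection{Scope of the Null Hypothesis and the Law of the Ordering}\label{app:null}

For any law $\PP$, let $r_t(z)$ be the conditional probability of $Z_{1:t}=z$ given that $B_t$ is the bag of $z$, with $r_0=1$. Let $\nu_t$ be the counting measure on the orderings of a bag, integrated against the law of $B_t$. Then $\nu_t$ is finite and permutation-invariant, and $\PP_t=r_t\,\nu_t$. Set $\lambda(a\mid y)=r_t(ya)/r_{t-1}(y)$, or $0$ if the denominator vanishes. The product $\ell$ equals $r_t$ on words all of whose prefixes have positive $r$, and is zero elsewhere. These words have full $\PP_t$-measure, so $\PP\in\Hl$.

The same $\lambda$ serves any family of laws that share the functions $r_t$. Under bag sufficiency, $r_t(ya)$ is $r_{t-1}(y)$ times the oracle weight of $a$ in the bag of $ya$. Hence a family of bag-sufficient laws with common oracle weights, which is the hypothesis of \citet{watch}, lies in a single $\Hl$.

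\begin{lemma}\label{lem:order}
Let $\PP_t=\ell\,\nu_t$ with $\nu_t$ permutation-invariant, and let $L(s)=\sum_{z:S(z)=s}\ell(z)$. Then $L(S_t)>0$ almost surely. Given $S_t=s$, each word $z$ with summary $s$ has probability $\ell(z)/L(s)$.
\end{lemma}

\begin{proof}
For measurable $\psi\ge0$ on $\cZ^t$, let $\overline\psi(z)$ be the average of $\psi$ over the finite set $\{z':S(z')=S(z)\}$. These sets partition each permutation orbit, so $\psi$ and $\overline\psi$ have the same average over every orbit. Invariance of $\nu_t$ then gives $\int\psi\,d\nu_t=\int\overline\psi\,d\nu_t$. For bounded $g,h\ge0$, two applications of this identity give
\[
\EE[g(Z_{1:t})h(S_t)]=\int h(S)\,\overline{\ell g}\,d\nu_t=\EE\Big[h(S_t)\,\big(\overline{\ell g}\big/\overline{\ell}\big)(Z_{1:t})\Big],
\]
with $0/0=0$. This is the claimed conditional law. Finally, $L(S_t)\ge\ell(Z_{1:t})>0$ almost surely.
\end{proof}

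\subsection{Proof for Theorem~\ref{thm:main} (Independence and Exact Validity without Bag Sufficiency)}\label{app:main}

\begin{proof}[Proof of Lemma~\ref{lem:decode}]
Both sides equal $1$ for the empty word. Let $z=ya$ have length $t$ and summary $s$, and let $m=G_c(s-a)\,\lambda(a\mid D_c(s-a))$. By induction,
\begin{equation}\label{eq:step}
\ell(z)\,k(c\mid y)=\lambda(a\mid y)\,G_c(s-a)\,\one\{D_c(s-a)=y\}=m\,\one\{D_c(s-a)=y\}.
\end{equation}
If $m>0$, the last factor of $k(c\mid z)$ is $\one\{c_t\in R_c(a\mid s)\}\,G_c(s)/m$. Multiplying \eqref{eq:step} by it gives
\[
\ell(z)\,k(c\mid z)=G_c(s)\,\one\{D_c(s-a)=y,\ c_t\in R_c(a\mid s)\}.
\]
By \eqref{eq:dec}, this is $G_c(s)\one\{D_c(s)=z\}$. If $m=0$, the left side of \eqref{eq:key} vanishes by \eqref{eq:step}. So does the right side, because either $G_c(s)=0$, or $R_c(a\mid s)$ is empty and $D_c(s)$ does not end in $a$.
\end{proof}

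\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Lemmas~\ref{lem:order} and~\ref{lem:decode}, for words $z$ with summary $s$,
\begin{equation}\label{eq:joint}
\PP\{Z_{1:t}=z,\ C_{1:t}\in dc\mid S_t=s\}=\frac{G_c(s)}{L(s)}\,\one\{D_c(s)=z\}\,dc .
\end{equation}

(a) Sum \eqref{eq:joint} over $z$. Given $S_t=s$, the codes $C_{1:t}$ have density $G_c(s)/L(s)$, which does not depend on $c_t$. Hence $C_t$ is uniform given $(S_t,C_{1:t-1})$. As this holds for every $t$, the codes are IID uniform, and so are their first coordinates.

(b) The indicator in \eqref{eq:joint} shows that $Z_{1:t}=D_C(S_t)$ almost surely. The word $D_c(s)$ ends in $a$ exactly when $c_t\in R_c(a\mid s)$, a set of area $W_c(a\mid s)$. Summing \eqref{eq:joint} over words that end in $a$ and integrating out $c_t$ therefore gives $W_c(a\mid s)\,G_c(s)/L(s)$. Now divide by $G_c(s)/L(s)$, the conditional density of $C_{1:t-1}$.

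(c) Let the stacks have sizes $n_1,\dots,n_d$ at time $T$. Every summary that the recursion needs by then is obtained by truncating these stacks. There are $\prod_j(n_j+1)\le(1+T/d)^d$ such summaries, by the inequality of arithmetic and geometric means. At time $t$, the tiles of $S_t$ need $G_C$ and $D_C$ only at summaries of fewer than $t$ points. Those values use codes that have already been drawn, so they never change and are computed once. Each summary has at most $d$ candidates. It costs at most $d$ evaluations of each of $\lambda$ and $v$, and $O(d^2)$ arithmetic operations, and its decoding is stored as a pointer to $s-a$. For the bag, there are at most $T2^{T-1}$ pairs of a sub-bag and one of its candidates.

(d) We show by induction that $C_{1:t}\indep S_t$, which is trivial for $t=0$. The codes $C_{1:t-1}$ are functions of $Z_{1:t-1}$ and independent randomness. Bag sufficiency thus gives $Z_t\indep C_{1:t-1}\mid S_{t-1}$. With the induction hypothesis, $C_{1:t-1}$ is independent of $(S_{t-1},Z_t)$, and hence of $(S_t,Z_t)$. By (b), $W_t=w^o_t$. By (a), $C_{1:t}\indep S_t$.

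(e) Run both monitors on the same random numbers, and suppose that they agree before time $t$. Condition on $(S_t,C_{1:t-1})$. By (b), the other monitor's code has density $W_t(a)/W'_t(a)$ on its tile for $a$, whenever $W'_t(a)>0$. Uniformity forces $W_t(a)=W'_t(a)$ for these $a$. Both vectors sum to one, so they are equal, and the monitors agree at time $t$.
\end{proof}

We record one consequence. By (b), the pairs $(S_{t-1},C_{1:t-1})$ and $(Z_{1:t-1},C_{1:t-1})$ determine each other almost surely. The monitor's randomness is independent of the stream, so
\begin{equation}\label{eq:forward}
\PP\{Z_t\in\cdot\mid S_{t-1},C_{1:t-1}\}=K(\cdot\mid Z_{1:t-1})=K(\cdot\mid D_C(S_{t-1})).
\end{equation}

\subsection{Proof for Proposition~\ref{prop:alarm} (False-Alarm and Run-Length Control)}

The argument is standard \citep{vovk2021}. By Theorem~\ref{thm:main}(a), both $M_t$ and $N_t-t$ are martingales in the filtration of the codes. Ville's inequality gives the first claim. Optional stopping gives $\EE[\tau\wedge m]=\EE N_{\tau\wedge m}\ge x\,\PP\{\tau\le m\}$. If $\tau$ is almost surely finite, let $m\to\infty$. Otherwise $\EE[\tau]=\infty$. \qed

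\subsection{Proof for Theorem~\ref{thm:info} (Size of the Correction)}

Let $J_t$ be the KL divergence of the law of $(S_t,C_{1:t})$ from the product of the $\bar\PP$-law of $S_t$ with $\Leb$. Then $J_0=0$. By Theorem~\ref{thm:main}(a), omitting $C_t$ does not change $J_t$.

Consider the divergence of the law of $(S_{t-1},Z_t,C_{1:t-1})$ from the product of the $\bar\PP$-law of $(S_{t-1},Z_t)$ with $\Leb$. We expand it by the chain rule in two ways. Conditioning on $(S_{t-1},C_{1:t-1})$ and using \eqref{eq:forward}, it equals $J_{t-1}+\Delta_t$, where
\[
\Delta_t=\EE\,\KL\big(K(\cdot\mid Z_{1:t-1})\,\big\|\,\bar\PP\{Z_t\in\cdot\mid S_{t-1}\}\big).
\]
The pairs $(S_{t-1},Z_t)$ and $(S_t,Z_t)$ determine each other, so we may instead condition on $(S_t,C_{1:t-1})$. By Theorem~\ref{thm:main}(b), the divergence then equals $J_t+\EE\,\KL(W_t\|\rho_t)$. Induction on $T$, which involves no subtraction and so is valid in $[0,\infty]$, gives
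\begin{equation}\label{eq:sum}
\sum_{t=1}^T\EE\,\KL(W_t\|\rho_t)+J_T=\sum_{t=1}^T\Delta_t .
\end{equation}
Since $\bar\PP$ is $S$-sufficient, the right side is $\KL(\PP_T\|\bar\PP_T)$ by the chain rule. This proves \eqref{eq:ref}.

Now let $\bar\PP$ be the law that draws each $Z_t$ from $\PP\{Z_t\in\cdot\mid S_{t-1}\}$. It is $S$-sufficient, and by induction $(S_{t-1},Z_t)$ has the same law under $\bar\PP$ and $\PP$. Hence $\rho_t=w^o_t$, $J_T=I(S_T;C_{1:T})$ and $\Delta_t=I(Z_t;Z_{1:t-1}\mid S_{t-1})$. So \eqref{eq:sum} becomes \eqref{eq:identity}. \qed

\subsection{Proof for Theorem~\ref{thm:power} (Power)}

\textit{Part (a).} Under $\QQ^\theta$, the codes $C_{1:t}$ have density $q^\theta_t(c)=\sum_z\QQ^\theta_t(z)\,k(c\mid z)$. If $\QQ^\theta_t(z)>0$ then $\ell(z)>0$, by absolute continuity. If $G_c(s)>0$ then $\ell(D_c(s))>0$, by \eqref{eq:key}. Substituting \eqref{eq:key} therefore shows that $q^\theta_t(C_{1:t})=M^\theta_t$. We have $\int q^\theta_t\,dc_t=q^\theta_{t-1}$, and the codes are IID uniform under $\Hl$. Thus $M^\theta$ is a test martingale.

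Draw $\theta$ from $\Pi$ and the data from $\QQ^\theta$. Then
\[
\int\EE_{\QQ^\theta}\log M^\theta_T\,d\Pi=\int\KL(q^\theta_T\|\Leb)\,d\Pi\ \ge\ I(\theta;C_{1:T}).
\]
By absolute continuity, $Z_{1:T}=D_C(S_T)$ still holds almost surely. There are at most $(T+1)^{d-1}$ bags of size $T$, so
\[
I(\theta;Z_{1:T})\le I(\theta;C_{1:T},S_T)\le I(\theta;C_{1:T})+(d-1)\log(T+1).
\]
Finally, $I(\theta;Z_{1:T})=\int\KL(\QQ^\theta_T\|\PP_T)\,d\Pi-\KL(\QQ^\Pi_T\|\PP_T)$, and all terms are finite because $\cZ^T$ is finite.

\medskip\noindent\textit{Part (b), Step 1: The law of the data given the codes.} For fixed $c$, let $\PP^c$ be the law of an auxiliary stream that draws $Z_j$ from $K(\cdot\mid D_c(S_{j-1}))$. We claim that under $\PP$, the conditional law of $(S_{j-1},Z_j)$ given $C_{1:j-1}=c_{1:j-1}$ is its law under $\PP^c$. This is clear for $j=1$. If it holds for $j$, then $S_j$ given $C_{1:j-1}$ has its $\PP^c$-law. By Theorem~\ref{thm:main}(a), conditioning also on $C_j$ changes nothing. Equation~\eqref{eq:forward} then gives the claim for $j+1$.

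\medskip\noindent\textit{Step 2: The $p$-value is correlated with the score.} Let $t\ge2$. Given $S_t$, $C_{1:t-1}$ and $Z_t=a$, the mean of $1-2P_t$ is $\sum_bW_t(b)\operatorname{sign}(\phi(a)-\phi(b))$. Using Theorem~\ref{thm:main}(b) and symmetrizing in $a$ and $b$,
\begin{equation}\label{eq:gini}
\EE[\phi(Z_t)(1-2P_t)]=\tfrac12\,\EE\sum_{a,b}W_t(a)W_t(b)\,|\phi(a)-\phi(b)|=\tfrac12\,\EE\,g_C(S_t,Z_t),
\end{equation}
where $g_c(s,a)=\sum_bW_c(b\mid s)\,|\phi(a)-\phi(b)|$.

By Step 1, the conditional mean of $g_C(S_t,Z_t)$ given $C_{1:t-1}$ can be computed under $\PP^c$. Under $\PP^c$, the law of $(S_{t-2},Z_{t-1},Z_t)$ dominates $\beta^2$ times the product of the law of $S_{t-2}$ with $F\otimes F$. If $a$ and $a'$ lie in different bins, then appending $aa'$ or $a'a$ to $S_{t-2}$ yields the same summary $s$. The triangle inequality gives $g_c(s,a)+g_c(s,a')\ge|\phi(a)-\phi(a')|$. Pairing the two orders,
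\[
\EE_{\PP^c}\,g_c(S_t,Z_t)\ge\beta^2\int_{\phi(a)>0}\int_{\phi(a')\le0}\big(\phi(a)-\phi(a')\big)\,F(da')\,F(da)=\frac{\beta^2}2\int|\phi|\,dF .
\]
The last equality uses $\int\phi^+dF=\int\phi^-dF$. Hence \eqref{eq:gini} is at least $\gamma$.

\medskip\noindent\textit{Step 3: Betting.} The joint law of signs and data is $2^{-T}\prod_{t\le T}(1+\theta_t\phi(z_t))\,\PP_T(dz)$. So the data have marginal law $\PP_T$, and $\theta_t$ has mean $\phi(Z_t)$ given the data and the codes. It follows that $\xi_t=\theta_t(1-2P_t)$ satisfies $\EE\xi_t\ge\gamma$ and $\EE\xi_t^2=\frac13$. Since $\frac32\gamma\le\frac38$, the bound $\log(1+x)\ge x-x^2$ applies, and
\[
\EE\log\big(1+\tfrac32\gamma\xi_t\big)\ge\tfrac32\gamma^2-\tfrac34\gamma^2=\tfrac34\gamma^2 .
\]
Sum over $t=2,\dots,T$. \qed

\subsection{Proof for Proposition~\ref{prop:pool} (Pool of Fixed Size)}

Write $P_t$ for the $p$-value reported at step $t$. We show by induction that after step $t$ the pool, viewed as a bag, has the law of $n$ IID draws from $F$ and is independent of $P_{1:t}$. This holds for $t=0$.

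Assume it for $t-1$, and condition throughout on $P_{1:t-1}$. This changes neither the law of the pool nor that of the independent test point. Let $B$ be the pool with $Z_{n+t}$ added. Apply Lemma~\ref{lem:order} with $\ell(z)=w_t(z_{n+1})$ and an invariant measure proportional to $F^{\otimes(n+1)}$. It shows that, given $B$, the test point is a draw from the weights of step 1. So $P_t$ is the first coordinate of a uniform point in a tile that is chosen with probability equal to its area. Hence $P_t$ is uniform given $B$.

Let $Z'$ be the discarded point. Given $B$, it is independent of $(Z_{n+t},U_t)$ and has the same conditional law as $Z_{n+t}$. Therefore $(B,Z')$ is independent of $P_t$ and has the law of $(B,Z_{n+t})$. The new pool $B-Z'$ is thus independent of $P_t$ and has the law of the old pool $B-Z_{n+t}$. This completes the induction, and shows that each $P_t$ is uniform given $P_{1:t-1}$. \qed

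\end{document}
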